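# Exact determination of the k most vital edges of a random minimum spanning tree in polynomial time for k = o(n)

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$ most vital edges of a weighted graph are $k$ edges whose removal leaves a minimum spanning tree of largest possible weight. Finding them is NP-hard, and the published exact algorithms have running time bounds of order $n^k$. We consider the complete graph on $n$ vertices with independent weights drawn from a continuous uniform distribution. We prove that, for every prescribed budget $k=o(n)$, the problem can be solved exactly with probability tending to one, in polynomial time with an exponent independent of $k$. The algorithm is a parametric Lagrangian relaxation, which either returns a certified optimal solution or reports failure. It fails with probability $O((k/n)^{1-\varepsilon})$ for every fixed $\varepsilon>0$, and the exponent 1 cannot be improved for this algorithm.

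**Key words:** most vital edges, minimum spanning tree, exact algorithms, average-case analysis, supermodular functions.

## 1 Introduction

The vulnerability of a network can be measured by the cost of reconnecting it after the worst possible loss of $k$ links. This leads to $k$ MOST VITAL EDGES MST: remove $k$ edges from a weighted graph so that a minimum spanning tree (MST) of the remaining graph is as heavy as possible. On a complete graph with $n$ vertices, the problem is nontrivial for $1\le k\le n-2$.

Frederickson and Solis-Oba [6] proved that the problem is NP-hard and gave an $O(\log k)$-approximation. The ratio was reduced to 14 by Zenklusen [17], to 4 by Linhares and Swamy [11], and to $2+\varepsilon$ by Luo *et al.* [12]. Guo and Shrestha [8] obtained a fixed-parameter algorithm for weights 0 and 1. For general weights, the exact algorithms of Liang [10], of Bazgan, Toubaline and Vanderpooten [3], and of Weninger and Fukasawa [16] have running time bounds of order $n^k$, up to lower order factors.

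Bazgan *et al.* [3] tested their algorithms on complete graphs with uniform random weights, with $n\le 400$ and $k\le 9$. They observed that an optimal solution is found early, and that the running time is spent on proving its optimality. This raises the question of whether optimality can be certified efficiently on random instances when $k$ grows with $n$.

We answer this question positively for all $k=o(n)$, in the continuous version of their model (their weights are integers). We show that a polynomial-time algorithm finds and certifies an optimal solution with probability $1-O((k/n)^{1-\varepsilon})$. The bound holds for each prescribed $k$. In particular, the probability of success is at least $0.99$ for each $k\le cn$, where $c$ is a small positive constant. We also prove a nearly matching lower bound on the probability of failure of this algorithm. We do not obtain a probability of success tending to one when $k$ is proportional to $n$. To our knowledge, no polynomial-time guarantee for exact solution in this model has been published for growing $k$.

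The algorithm is assembled from known parts, and our contribution is its analysis. It charges a price for each deleted edge, as in [11, 17], and solves the resulting problem for all prices by the decomposition method of Fujishige [7]. Nagano *et al.* [13] pointed out that this solves a cardinality-constrained problem exactly for those cardinalities that happen to occur. We must therefore show that a given cardinality $k$ is rarely skipped.

The difficulty is that distant deletions interact through long cycles of light edges, so that many edges might enter the solution at the same price. We control these interactions through a symmetry: adding a constant to all weights does not change which edges are most vital. We differentiate this symmetry in the manner of Russo's formula [14]. We combine it with a decomposition into a core and small clusters, as in Alon and Kahale [2], and with local modifications of the instance, in the spirit of Aizenman and Grimmett [1].

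Section 2 contains definitions and basic facts. Section 3 describes the algorithm and states the results. Section 4 studies the structure of random instances, and Section 5 their stability under small modifications. The probability of failure is estimated in Section 6. Section 7 concludes.

## 2 Basic concepts and preliminary results

An *instance* is a multigraph $G=(V,E)$ with weights $w(e)\in[0,n]$. An affine change of weights does not affect the problem, so we take random weights to be uniform on $[0,n]$. We keep this interval for auxiliary instances whose number of vertices differs from $n$. We write $G/B$ for the instance in which the vertices of $B$ are identified.

Let $G_t$ be the spanning subgraph formed by the edges of weight at most $t$. We refer to $t$ as *time*. Writing $\kappa$ for the number of connected components, we set
$$f(S)=\int_0^n\bigl(\kappa(G_t-S)-1\bigr)\,dt\qquad (S\subseteq E).$$
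By Kruskal's algorithm, $f(S)$ is the weight of a minimum spanning forest (MSF) of $G-S$ plus $n(\kappa(G-S)-1)$. It is thus the weight of an MST when $G-S$ is connected.

For $e\notin S$, the *marginal* $f(S+e)-f(S)$ is the length of the set of times $t\in[w(e),n]$ at which the ends of $e$ are disconnected in $G_t-S-e$. It is nondecreasing in $S$, so $f$ is supermodular.

For $\mu\ge0$, a *$\mu$-maximizer* is a set maximizing $f(S)-\mu|S|$. By the standard theory of parametric supermodular maximization [7, 15], there are numbers $\lambda(e)\ge 0$ such that the smallest and largest $\mu$-maximizers are respectively
$$S_\mu=\{e:\lambda(e)>\mu\}\quad\text{and}\quad\{e:\lambda(e)\ge\mu\}.$$
We call $\lambda(e)$ the *vitality* of $e$. We list the vitalities as $\lambda_1\ge\lambda_2\ge\cdots$, followed by zeros. To *protect* some edges is to restrict $f$ to the sets avoiding them.

**Lemma 1**

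*(a) (Topkis [15]) Let $f,f'$ be supermodular functions on the same ground set. If each marginal of $f'$ is at most the corresponding marginal of $f$, then $S_\mu(f')\subseteq S_\mu(f)$. In particular, no vitality increases when vertices are identified or when the weight of a protected edge is lowered.*

*(b) For $F\subseteq E$, the set $S_\mu\cap F$ is the smallest $\mu$-maximizer of $X\mapsto f(X\cup(S_\mu\setminus F))$ on the subsets of $F$. Hence $S_\mu(G)\cap E(H)\subseteq S_\mu(H)$ for every subgraph $H$ of $G$.*

*(c) Protecting edges can only shrink $S_\mu$, and leaves it unchanged if it contains none of them.*

**Proof:** For (a), let $S=S_\mu(f)$ and $S'=S_\mu(f')$. Then
$$f'(S')-f'(S\cap S')\le f(S\cup S')-f(S)\le\mu|S'\setminus S|.$$
Thus $S\cap S'$ is a $\mu$-maximizer of $f'$, and $S'\subseteq S$. In (b), every maximizer of the restricted function extends to a maximizer of $f$, and therefore contains $S_\mu\cap F$. The remaining assertions follow from (a) and the definitions. □

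When $\lambda_k>0$, we write
$$S^-=\{e:\lambda(e)>\lambda_k\},\qquad S^+=\{e:\lambda(e)\ge\lambda_k\},\qquad A=S^+\setminus S^-,\qquad J=|A|.$$
Both $S^-$ and $S^+$ are $\lambda_k$-maximizers, so
$$J\lambda_k=f(S^+)-f(S^-).\tag{1}$$

Changing one weight by $s$ changes each marginal by at most $|s|$. By Lemma 1(a), the same holds for each vitality. Moreover, vitalities take their values among the finitely many piecewise linear functions $(f(Y)-f(X))/|Y\setminus X|$, where $X\subsetneq Y$. Outside a finite union of hyperplanes, these functions are locally linear, and any two with equal values agree locally. We call such weights *generic*. For generic weights, if $T^\pm$ is the MSF of $G-S^\pm$, then
$$\frac{\partial\lambda_k}{\partial w(g)}=\frac1J\qquad\text{for every } g\in T^+\setminus T^-.\tag{2}$$

## 3 A parametric algorithm for finding the k most vital edges

### 3.1 Description of the algorithm

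The algorithm computes all vitalities, and tests whether the $k$ largest are separated from the others.

**Algorithm 1: Parametric resolution of $k$ MOST VITAL EDGES MST**

```
procedure Split(X, Y)
    μ ← (f(Y) − f(X)) / |Y \ X|
    S ← the smallest μ-maximizer
    if S = X then λ(e) ← μ for all e in Y \ X
    else Split(X, S); Split(S, Y)

Split(∅, E)
if λ_k > λ_{k+1} then return the k edges of largest vitality
else report failure
```

**Theorem 1** *On a complete graph with $n$ vertices and for $1\le k\le n-2$, Algorithm 1 uses $n^{O(1)}$ arithmetic operations. Any set that it returns is the unique optimal solution.*

**Proof:** In each call, $X$ and $Y$ are upper level sets of $\lambda$. By (1), $\mu$ is the mean vitality on $Y\setminus X$. Hence $X\subseteq S\subsetneq Y$, and $S=X$ exactly when these vitalities are all equal. There are thus fewer than $2|E|$ calls. Each is solved by strongly polynomial submodular minimization [9].

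If $\lambda_k>\mu>\lambda_{k+1}$, the returned set is the only $\mu$-maximizer. It therefore has a larger value of $f$ than any other set of size $k$. No set of this size disconnects the graph. □

Our main results are the following two theorems, proved in Section 6.

**Theorem 2** *For every $\varepsilon>0$ there is a constant $c_\varepsilon$ with the following property. For all $n$ and $1\le k\le n-2$, on the complete graph with $n$ vertices and independent continuous uniform weights, Algorithm 1 fails with probability at most $c_\varepsilon(k/n)^{1-\varepsilon}$.*

**Theorem 3** *For every $\varepsilon>0$ there is $c'_\varepsilon>0$ such that, in the same model and for $1\le k\le c'_\varepsilon n$, Algorithm 1 fails with probability at least $c'_\varepsilon(k/n)^{1+\varepsilon}$.*

**Remark** Like the enumeration in [3], one run treats all smaller budgets. By summing the bound of Theorem 2, the following hold with probability tending to one. If $k=o(n)$, the run solves all but a vanishing fraction of the budgets $i\le k$. If $k\le n^{1/2-\varepsilon}$, it solves all of them.

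### 3.2 An illustrative example

Take two vertices joined by parallel edges of weights $z_1<z_2<\cdots$. Deleting the $i$ lightest edges gives the value $z_{i+1}$, or $n$ if no edge remains. The vitalities are the slopes of the least concave majorant of this sequence.

For weights $0,5,6,11,12$ and $n=13$, the successive gains are $5,1,5,1,1$, and the vitalities are $5,3,3,1,1$. The budgets 1 and 3 are solved. The budget 2 is skipped, because the second edge is worth deleting only together with the third.

## 4 Structure of random instances

From now on we fix $\varepsilon\in(0,1/20)$. We take an integer $\alpha$ sufficiently large in terms of $\varepsilon$, put $\delta=\alpha^{-3}$, and assume that $n$ is sufficiently large in terms of $\alpha$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\varepsilon$.

A *random instance* is a complete graph on $N$ vertices, where $(1-2\delta)n\le N\le n$, with independent weights uniform on $[0,n]$. We generate each weight in two steps. First draw $w'(e)$ uniformly from $[1/2,n]$. Then, independently with probability $1/(2n)$, declare $e$ *light* and draw $w(e)$ uniformly from $[0,1/2]$. Otherwise put $w(e)=w'(e)$. Thus $w\le w'$.

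### 4.1 The core and the clusters

A *level* is an integer $i\ge1$ with $i\alpha<n$. A vertex $v$ is *deficient at level $i$ towards a set $X$* if fewer than $40i$ edges from $v$ to $X$ have $w'\le i\alpha$.

The *core* $\Gamma$ is the largest set none of whose vertices is deficient towards it at any level. It is obtained by repeatedly removing deficient vertices. It depends only on $w'$, and is therefore independent of the light edges.

The *height* $y(v)$ is the largest level at which $v$ is deficient towards $\Gamma$, or 0 if there is none. By maximality of $\Gamma$, it is 0 exactly on $\Gamma$. Put $\tau(v)=(y(v)+1)\alpha$. An edge $uv$ is *active* if $w(uv)\le\max\{\tau(u),\tau(v)\}$.

The *clusters* are the components of the graph of active edges on $V\setminus\Gamma$. For a cluster $C$, let $y(C)=\sum_{v\in C}y(v)$, and let $E_C$ be the set of edges with one end in $C$ and the other in $C\cup\Gamma$.

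An instance is *good* if:

- (G1) $\sum_v y(v)\le\delta n$;
- (G2) for each level $i$ and each $X\subseteq\Gamma$ with $|X|\le|\Gamma|/2$, at least $20i|X|$ edges of weight at most $i\alpha$ join $X$ to $\Gamma\setminus X$.

In a good instance, $y(v)+1$ is a level for every $v$. Removing a cluster from a good instance leaves a good instance, with the same core, heights and other clusters.

**Lemma 2** *A random instance is good with probability at least $1-n^{-2}$.*

**Proof:** Let $v\notin X$ and $|X|\ge(1-3\delta)n$. Let $D$ be the number of non-light edges of weight at most $i\alpha$ from $v$ to $X$. Then
$$\Pr(D<40i)\le\alpha^{40i}\,\mathbb E\,\alpha^{-D}\le\alpha^{40i}e^{-(1-1/\alpha)(1-3\delta)(i\alpha-1/2)}\le e^{-(1-\varepsilon)i\alpha}.\tag{3}$$

Suppose that (G1) fails. Let $W=V\setminus\Gamma$ if this set has size at most $\delta n$. Otherwise let $W$ consist of the first $\lfloor\delta n\rfloor$ vertices removed in constructing $\Gamma$. In both cases, each $v\in W$ is deficient towards $V\setminus W$ at some level $i_v$, and these levels can be chosen so that $Y=\sum i_v\ge\lfloor\delta n\rfloor$.

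For given $Y$, there are at most $\binom{n+Y-1}{Y}\le(9/\delta)^Y$ choices of $W$ and the levels. The conditions on distinct vertices involve distinct edges, so by (3) each choice has probability at most $e^{-\alpha Y/2}$. The total probability is $e^{-\Omega(n)}$.

For (G2), first let $s\le\delta n$. The probability that some set of $s$ vertices spans $10is$ edges of weight at most $i\alpha$ is at most
$$\bigl[(en/s)(s\alpha/n)^{10i}\bigr]^s.$$
The sum over $i$ is $O((s/n)^{5s})$, and the sum over $s$ is $O(n^{-4})$. Every core vertex has at least $40i$ edges of weight at most $i\alpha$ to the core. So, in the absence of such a set, (G2) holds for $|X|\le\delta n$.

Now let $s>\delta n$. Consider disjoint sets $X,X'$ with $|X|=s$ and $|X'|\ge n/3$ that cover all but at most $\delta n$ vertices. There are at most $(e/\delta)^{2s}$ such pairs. By Chernoff's bound, fewer than $20is$ edges of weight at most $i\alpha$ join them with probability at most $e^{-i\alpha s/24}$. The sum over all choices is $e^{-\Omega(n)}$. Under (G1), the pair $(X,\Gamma\setminus X)$ in (G2) is of this form. □

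A *labelled set* is a vertex set $C$ with integers $y(v)\ge1$, $v\in C$, of total $y\le\delta n$. For such a set, define $\tau(v)$ from the labels as above, and define:

- $B(C)$, the set of vertices outside $C$ joined to $C$ by an edge of weight at most $\alpha$;
- $M(C)=y^2+R$, where $R$ counts the edges $vu$ with $v\in C$, $u\notin C$ and $w(vu)\le\tau(v)$.

Let $\mathcal E(C)$ be the event that:

- (i) $C$ is connected by edges $uv$ with $w(uv)\le\max\{\tau(u),\tau(v)\}$;
- (ii) each $v\in C$ has fewer than $40y(v)$ non-light edges of weight at most $y(v)\alpha$ to $V\setminus C$.

These objects depend only on the edges meeting $C$. If $C$ is a cluster labelled by its heights, then $\mathcal E(C)$ holds, $B(C)\subseteq\Gamma$, and $E_C$ contains at most $M(C)$ active edges.

**Lemma 3** *Summing over the labelled sets of total $y$, we have*
$$\sum_C\mathbb E\Bigl[\mathbf 1_{\mathcal E(C)}\;y\,M(C)\,\bigl(y+17^{|B(C)|}\bigr)\Bigr]\le n\,e^{-(1-3\varepsilon)\alpha y}.$$

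**Proof:** Let $s=|C|$ and $h_v=y(v)+1$. An edge $uv$ meets the condition in (i) with probability at most $\alpha h_uh_v/n$. By the weighted form of Cayley's formula, (i) has probability at most
$$(\alpha/n)^{s-1}\Bigl(\prod h_v\Bigr)\Bigl(\sum h_v\Bigr)^{s-2}\le(\alpha/n)^{s-1}2^y(2y)^s.$$
There are at most $2^yn^s/s!$ labelled sets of size $s$. So the probabilities of (i) sum to at most $n(4e^2\alpha)^y$.

The remaining factors depend only on the edges leaving $C$, and are independent of (i). By (3), condition (ii) has probability at most $e^{-(1-\varepsilon)\alpha y}$. It implies $|B(C)|\le40y+L$, where $L$ counts the light edges leaving $C$.

Each of $R$ and $L$ is a sum of independent indicators, with mean at most $2\alpha y$ and $y/2$ respectively. By the Cauchy–Schwarz inequality, the $L^{1/\varepsilon}$ norm of $y(y^2+R)(y+17^{40y+L})$ is thus at most $\alpha c^y$, where $c$ depends on $\varepsilon$ but not on $\alpha$. Hölder's inequality bounds the required sum by
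$$n(4e^2\alpha)^y\cdot\alpha c^y\,e^{-(1-\varepsilon)^2\alpha y},$$
which suffices for large $\alpha$. □

### 4.2 Maximizers on a good instance

A set $S$ is *regular* if $S\subseteq\bigcup_C E_C$ and every vertex $v$ of every cluster $C$ is joined to $\Gamma$ at time $\tau(v)$ by a path in $E_C\setminus S$. This condition is separate for each cluster, and it is inherited by subsets.

By (G2), the subgraph induced by $\Gamma$ is connected at time $\alpha$. So, after deleting a regular set, each vertex $v$ is connected to all of $\Gamma$ at time $\tau(v)$.

**Lemma 4** *In a good instance, every $\mu$-maximizer $S$ with $\mu\ge2\alpha$ is regular.*

**Proof:** Restoring $d$ edges of $S$ must lower $f$ by at least $2\alpha d$. It lowers the part of the integral over $[0,\alpha]$ by at most $\alpha d$.

First let $d$ be the number of edges of $S$ inside $\Gamma$. Call $v\in\Gamma$ *minor at level $i$* if its component in $G_{i\alpha}-S$ contains at most half of $\Gamma$. For $i\ge1$, let $L_i$ be the set of core vertices that are minor at exactly the first $i$ levels. Restoring the $d$ edges lowers the integral over $[\alpha,n]$ by at most $\alpha\sum_i i|L_i|$.

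Every edge of weight at most $i\alpha$ from $L_i$ to $\Gamma\setminus L_i$ belongs to $S$. Each edge is counted for at most two values of $i$. By (G2), the sets with $|L_i|\le|\Gamma|/2$ therefore contribute at most $d/10$ to $\sum i|L_i|$.

At most one set $L_i$ is larger. In that case every component at time $i\alpha$ contains at most half of $\Gamma$, so some union of components contains between a quarter and a half of $\Gamma$. Then (G2) gives $d\ge5i|\Gamma|$, and this set contributes at most $d/5$.

The total decrease of $f$ is thus at most $1.3\,\alpha d$. Hence $d=0$.

Next, suppose that a vertex $v$ is disconnected from $\Gamma$ in $G_{\tau(v)}-S$. Let $i>y(v)$ be the last level such that it is disconnected at time $i\alpha$. Its $d\ge40i$ edges to $\Gamma$ of weight at most $i\alpha$ all belong to $S$. Restoring them lowers $f$ by at most $\alpha d+i\alpha<2\alpha d$, a contradiction.

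It follows that the ends of an inactive edge are connected in $G-S$ by strictly lighter edges. Such an edge belongs neither to $S$ nor to the MSF of $G-S$. So $S\subseteq\bigcup_C E_C$, and a path of the MSF from $v\in C$ to the first core vertex lies in $E_C$. □

Let $S$ be regular and $t\ge\alpha$. In a component of $G_t-S$ that misses $\Gamma$, all vertices have $\tau(v)>t$. Every edge of weight at most $t$ meeting this component is therefore active. The component thus lies in one cluster $C$, and is determined by $S\cap E_C$. Consequently,
$$f(S)=f_0(S)+\sum_C h_C(S\cap E_C),\qquad 0\le h_C\le\alpha\,y(C).\tag{4}$$
Here $f_0$ is the part of the integral over $[0,\alpha]$, and $h_C$ is the integral over $[\alpha,n]$ of the number of components contained in $C$.

We call rank $k$ *simple* if $A=\{e\}$ and $S^+\cap E_C=\{e\}$ for some edge $e$ and cluster $C$. In that case $\lambda_k>\lambda_{k+1}$.

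**Lemma 5** *Let $G$ be good, let $C$ be a cluster, and let $\mu\ge2\alpha$.*

*(a) A $\mu$-maximizer has at most $\alpha y(C)/(\mu-\alpha)\le y(C)$ edges in $E_C$.*

*(b) With $H=G-C$ and $B=B(C)$, we have $S_\mu(H/B)\subseteq S_\mu(G)\setminus E_C\subseteq S_\mu(H)$.*

*(c) Suppose that the weights are generic, $\lambda_k>2\alpha$, and rank $k$ is not simple. If $A$ meets $E_C$, then $|S^+\cap E_C|\ge2$.*

**Proof:** (a) By (4), restoring the $d$ deleted edges of $E_C$ lowers $f$ by at most $\alpha d+\alpha y(C)$. This must be at least $\mu d$.

(b) Put $U=S_\mu(H)$ and $Z=S_\mu(G)\cap E_C$. By Lemma 1, $U$ contains the other two sets in the statement. These sets are thus the smallest $\mu$-maximizers, over $X\subseteq U$, of $f_{H/B}(X)$ and of $f_G(X\cup Z)$ respectively.

The sets $X$ and $X\cup Z$ are regular in $H$ and $G$ respectively. So, after time $\alpha$, the two integrals differ by the constant $h_C(Z)$. Before time $\alpha$, a path through $C$ enters and leaves it from $B$. Hence two vertices of $H$ that are connected in $G_t-X-Z$ are connected in $(H/B)_t-X$. The marginals of the first function are therefore at most those of the second, and Lemma 1(a) applies.

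(c) Suppose that $e\in A$ and $S^+\cap E_C=\{e\}$. The marginal of $e$ at $S^+-e$ is at least $\lambda_k>\alpha$, so its ends are disconnected in $G_\alpha-S^+$. One of them lies in a component contained in $C$, and no edge of weight at most $\alpha$ other than $e$ leaves this component. The ends of $e$ are thus disconnected in $G_\alpha-e$.

By (4), $e$ has the same marginal $\gamma$ at all subsets of $S^+-e$. Since $S^-$ and $S^+$ are both maximizers, $\gamma=\lambda_k$. Then (1) gives
$$(J-1)\gamma=f(S^+-e)-f(S^-).$$
As $\gamma>0$, the edge $e$ belongs to the MSFs for both sets on the right. The right side thus has derivative 0 with respect to $w(e)$, whereas $\gamma$ has derivative $-1$. For generic weights this forces $J=1$, so rank $k$ is simple. □

## 5 Stability of the vitalities

Fix an integer $b\ge2\alpha$. Let $x_j(H)$ be $\lambda_j(H)$ truncated to the interval $[b,b+1]$, and put $x_j(H)=b+1$ for $j\le0$. We show that consecutive values $x_j$ are at expected distance $O(e^b/n)$. We then show that identifying a few core vertices moves them by an amount of the same order. All estimates are uniform in $j$ and $b$.

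### 5.1 Adding a vertex

**Lemma 6** *Let $H$ be a fixed good instance and $r\in\{1,2\}$. Add a vertex $v$, joined to all vertices by independent uniform weights. There are an event $\mathcal P$ and a random variable $\theta$ with the following properties.*

*(a) On $\mathcal P$, the set $S_\mu(H+v)$ consists of $S_\mu(H)$ and the $r$ lightest edges at $v$ when $2\alpha\le\mu<\theta$. It equals $S_\mu(H)$ when $\mu\ge\theta$.*

*(b) If $\beta\le3\ln n$ and $U\subseteq[2\alpha,\beta]$ is an interval, then $\Pr(\mathcal P,\ \theta\in U)=\Omega(e^{-r\beta}|U|)$.*

**Proof:** Let $z_1<z_2<\cdots$ be the weights from $v$ to the core $\Gamma$ of $H$. Put $z=z_{r+1}$ and $\theta=(z-z_1)/r$. The event $\mathcal P$ requires that:

1. $z_1,\dots,z_r\in(\alpha,2\alpha)$ and $\theta\ge2\alpha$;
2. $w(uv)>\max\{\tau(u),z\}$ for every vertex $u$ of $H$ outside $\Gamma$;
3. for every $i\ge1$ with $z+i\alpha<n$, at least $i$ of the weights from $v$ to $\Gamma$ lie in $(z,z+i\alpha]$.

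By Lemma 1(b), the part of $S_\mu(H+v)$ in $H$ is a subset of the regular set $S_\mu(H)$. After deleting any such subset, all neighbours of $v$ at a given time are already connected to $\Gamma$. The objective therefore separates into that of $H$ and that of Section 3.2 for the edges at $v$.

In the latter problem, condition 3 and $\mu>\alpha$ exclude deleting more than $r$ edges. For $r=2$, the inequality $z_2-z_1<\alpha$ excludes deleting exactly one. Deleting $r$ edges is better than deleting none exactly when $\mu<\theta$. This proves (a).

For (b), we have $z\le2\alpha+r\beta=O(\log n)$. Also $\sum_{u\notin\Gamma}\tau(u)\le2\alpha\delta n\le n/2$ by (G1). The density of $(z_1,\dots,z_{r+1})$, multiplied by the probability of condition 2, is thus at least
$$\Omega(1)\cdot(1-z/n)^n\prod_{u\notin\Gamma}\bigl(1-\tau(u)/n\bigr)=\Omega(e^{-r\beta}).$$
Given these values, the remaining weights to $\Gamma$ are independent and uniform on $[z,n]$, and there are at least $n/2$ of them. By Chernoff's bound, condition 3 fails with probability at most $\sum_i e^{-i\alpha/16}\le1/2$. Integrating over condition 1 and $\theta\in U$ gives (b). □

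**Lemma 7** *Let $H$ be a random instance, or a random instance with one prescribed edge removed. Then $\mathbb E[x_{j-1}(H)-x_j(H)]=O(e^b/n)$.*

**Proof:** We may assume $j\ge1$ and $b\le\ln n$. A removed edge is represented by $w=w'=n$, since an edge of weight $n$ does not affect $f$. Goodness is the same for all values $w=w'>n-1$ on that edge, and these values have probability $1/n$. By Lemma 2, in both cases $H$ is good with probability at least $1-1/n$.

Apply Lemma 6 with $r=1$. If $H$ is good, $\mathcal P$ holds and $x_j(H)<\theta<x_{j-1}(H)$, then exactly one edge of $H+v$ has vitality $\lambda_j(H+v)$, and it is incident to $v$.

This conclusion holds for at most two vertices of $H+v$. At least $N-1$ vertices are symmetric to $v$, counting $v$ itself, so it has probability at most $2/(N-1)$. Hence
$$\Omega(e^{-b})\;\mathbb E\bigl[\mathbf 1_{\rm good}\,(x_{j-1}(H)-x_j(H))\bigr]\le 2/(N-1).\qquad\square$$

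### 5.2 Identifying vertices

The next lemma is where we use the effect of a common shift of the weights.

**Lemma 8** *Let $H$ be a random instance and $e$ a prescribed edge. Let $H^0$ be obtained by giving $e$ weight 0. Then*
$$\mathbb E\max\{x_j(H-e)-x_j(H^0),\,0\}=O(e^b/n).$$

**Proof:** Adding a small $s>0$ to all weights has the same effect on marginals as stopping the integral defining $f$ at $n-s$. No marginal increases, so no vitality increases. The Lipschitz function $x_j$ therefore satisfies
$$\sum_{g\in E}\frac{\partial x_j}{\partial w(g)}\le0$$
almost everywhere. By symmetry, all terms have the same expectation. Integrating over $w(e)\in[0,n]$ shows that this expectation is $(\mathbb E\,x_j(H-e)-\mathbb E\,x_j(H^0))/n$. Hence
$$\mathbb E\,x_j(H-e)\le\mathbb E\,x_j(H^0).\tag{5}$$

By Lemma 1(b), $|S_\mu(H^0)|\le|S_\mu(H-e)|+1$. So $x_{j-1}(H-e)$ is at least both $x_j(H^0)$ and $x_j(H-e)$. Using (5), the required expectation is at most
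$$\mathbb E[x_{j-1}(H-e)-x_j(H^0)]\le\mathbb E[x_{j-1}(H-e)-x_j(H-e)].$$
Lemma 7 completes the proof. □

**Lemma 9** *Let $H$ be a random instance with core $\Gamma$, and let $B$ be a prescribed set of $m$ vertices. Then*
$$\mathbb E\bigl[\mathbf 1_{B\subseteq\Gamma}\,(x_j(H)-x_j(H/B))\bigr]=O(17^me^b/n).$$

**Proof:** We may assume $m\ge2$. A *block* is a component of the graph of light edges inside $\Gamma$. Choose independent uniform vertices $u_1,\dots,u_m$. When $u_1,\dots,u_i$ lie in $\Gamma$, let $X_i$ be the union of their blocks. Define
$$\Phi_i=\mathbb E\bigl[\mathbf 1_{u_1,\dots,u_i\in\Gamma}\,(x_j(H)-x_j(H/X_i))\bigr],$$
$$\Psi_i=\mathbb E\bigl[\mathbf 1_{u_1,\dots,u_{i+1}\in\Gamma}\,(x_j(H/X_i)-x_j(H/X_{i+1}))\bigr].$$
The integrands are nonnegative by Lemma 1(a). Thus $\Phi_{i+1}\le\Phi_i+\Psi_i$ and $\Psi_1\le\Phi_2$.

We first show that $\Phi_2=O(e^b/n)$. The light edges form a binomial random graph with edge probability $1/(2n)$. By counting paths, $u_1$ and $u_2$ lie in the same component of this graph with probability $O(1/n)$. By counting paths that close a cycle, the component of either contains a cycle with probability at most $(2/N)\sum_r r2^{-r}=O(1/n)$. So, at a cost of $O(1/n)$, we may assume that $H$ is good and that these components are distinct trees.

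Let $u_1,u_2\in\Gamma$, let $e=u_1u_2$, and let $\mu\ge2\alpha$. By Lemma 4, $e\notin S_\mu(H)$. Lemma 1(b) then gives $x_j(H)\le x_j(H-e)$.

The instance $H^0$, with $w'$ unchanged, is good and has the same core. In $H^0$, the light edges inside $X_2$ connect $X_2$ and lie on no light cycle. They belong to the MSF after the deletion of any set with no edge inside $\Gamma$. On such sets, $f_{H^0}$ and $f_{H/X_2}$ therefore differ by a constant. Both $S_\mu(H^0)$ and $S_\mu(H/X_2)\subseteq S_\mu(H)$ are such sets, so they coincide. Hence $x_j(H/X_2)=x_j(H^0)$, and Lemma 8 gives the bound on $\Phi_2$.

We next show that $\Psi_i\le6\Psi_{i-1}$ for $i\ge2$. Outcomes in which $u_{i-1}$ and $u_i$ lie in the same block contribute at most $\Psi_{i-1}$.

In any other outcome, make the edge $u_{i-1}u_i$ light. The core does not change. The edge becomes a bridge of the new block of $u_{i-1}$, and the old set $X_i$ is the new set $X_{i-1}$. The edge is a loop in both contracted instances, so the value of the integrand is unchanged.

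An edge is at most $2n$ times more likely to be non-light than light, and a given choice of $u_i$ has probability $1/N$. A block with $s$ vertices has fewer than $2s$ oriented bridges, and the new integrand depends on $u_{i-1}$ only through its block. These outcomes therefore contribute at most $(4n/N)\Psi_{i-1}\le5\Psi_{i-1}$.

It follows that $\Phi_m\le6^m\Phi_2$. The vertices $u_1,\dots,u_m$ are distinct with probability at least $m!/m^m\ge e^{-m}$. By symmetry and Lemma 1(a), the required expectation is at most $e^m\Phi_m$. Finally, $6e<17$. □

## 6 Probability of failure

In this section $G$ is a random instance on $n$ or $n-1$ vertices. We put
$$\ell=\ln(n/k),\qquad a=\lfloor(1-\varepsilon)\ell\rfloor.$$
By adjusting the constants in Theorems 2 and 3, we may assume that $\ell$ is sufficiently large. Then $n$ is also large, and $a>2\alpha$.

### 6.1 Upper bound

A *window* is an interval $(i\alpha,(i+1)\alpha]\subseteq[0,n]$ with $i\ge1$ an integer. Moving the weight of a non-light edge within a window does not affect the core, the heights, the clusters, the set of active edges, or goodness.

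**Lemma 10** *Assign to each cluster $C$ of a good instance an interval $I_C$, possibly empty. Suppose that $I_C$ is unchanged when the weight of an edge of $E_C$ moves within a window. Let $\mathcal F$ be an event on which $G$ is good, $\lambda_k>2\alpha$, and $\lambda_k\in I_C$ whenever $A$ meets $E_C$. Then*
$$\Pr(\mathcal F)\le\mathbb E\Bigl[\mathbf 1_{\rm good}\sum_C y(C)\,M(C)\,|I_C|\Bigr].$$

**Proof:** On $\mathcal F$, let $\mathcal C$ be the set of clusters with $h_C(S^+\cap E_C)>h_C(S^-\cap E_C)$. For each of them, $A$ meets $E_C$. By (1) and (4),
$$2\alpha J\le\alpha J+\alpha\sum_{C\in\mathcal C}y(C),\qquad\text{so}\qquad 1\le\sum_{C\in\mathcal C}\frac{y(C)}J.\tag{6}$$

For $C\in\mathcal C$, consider the time after which $G_t-S^+$ and $G_t-S^-$ always have equally many components contained in $C$. This time exceeds $\alpha$. It is the weight of an edge $g\in E_C$ that Kruskal's algorithm accepts in $G-S^+$ and rejects in $G-S^-$. We call $g$ a *pivot*. It is active, and it satisfies (2).

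Fix an edge $g$, and condition on everything except the position of $w(g)$ within its window. This position is uniform. Suppose that $G$ is good and that $g$ is an active edge of $E_C$. Let $\varphi(w(g))$ be the $k$th vitality when $g$ is protected. The function $\varphi$ is piecewise linear, and it is nondecreasing by Lemma 1(a).

When $\mathcal F$ holds and $g$ is a pivot, we have $g\notin S^+$. By Lemma 1(c) and continuity, $\varphi$ then agrees locally with $\lambda_k$. Thus $\varphi\in I_C$ and, for generic weights, $\varphi'=1/J$. The conditional expectation of $\mathbf 1_{\mathcal F,\ g\text{ pivot}}/J$ is therefore at most
$$\frac1\alpha\int\varphi'(z)\,\mathbf 1_{\varphi(z)\in I_C}\,dz\le|I_C|.$$
Multiply by $y(C)$, sum over $g$, and use (6). □

**Lemma 11** *With probability $1-O(e^{-(1-7\varepsilon)\ell})$, the instance $G$ is good, $\lambda_k>a$, and rank $k$ is simple.*

**Proof:** Let $Y$ count the vertices whose two smallest incident weights differ by more than $a$. The lightest edge at such a vertex has all its marginals above $a$, so its vitality exceeds $a$. Thus $Y\ge2k$ implies $\lambda_k>a$. We have
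$$\mathbb EY=N(1-a/n)^{N-1}\ge ke^{\varepsilon\ell}/2\ge4k.$$

Finner's inequality [5] states that $\mathbb E\prod\xi_v\le\prod(\mathbb E\,\xi_v^2)^{1/2}$ for nonnegative functions $\xi_v$ of independent variables, if each variable enters at most two of the functions. Each weight concerns two vertices, so $\mathbb E\,2^{-Y/2}\le e^{-\mathbb EY/4}$. By Markov's inequality,
$$\Pr(\lambda_k\le a)\le\Pr(Y\le\mathbb EY/2)\le e^{-\mathbb EY/16}=O(e^{-\ell}).$$

For an integer $b\ge a$, let $\mathcal F_b$ be the event that $G$ is good and generic, $\lambda_k\in[b,b+1]$, and rank $k$ is not simple. On this event, let $C$ be a cluster such that $A$ meets $E_C$. Put $y=y(C)$, $H=G-C$ and $B=B(C)$. By Lemma 5(a) and (c),
$$\alpha y\ge2(b-\alpha).\tag{7}$$
By Lemma 5(a) and (b), for all $\mu\ge2\alpha$,
$$|S_\mu(H/B)|\le|S_\mu(G)|\le|S_\mu(H)|+y.$$
Hence $\lambda_k(G)$ belongs to
$$I_C=[\,x_k(H/B),\ x_{k-y}(H)\,].$$
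We use this interval for clusters satisfying (7), and the empty interval for the others. The hypotheses of Lemma 10 hold.

To evaluate the resulting bound, we sum over labelled sets $C$. If $C$ is a cluster labelled by its heights, then $\mathcal E(C)$ holds and $B$ is contained in the core of $H$. Condition on the edges meeting $C$. This fixes $\mathcal E(C)$, $M(C)$ and $B$, while $H$ remains a random instance. Lemma 7, applied $y$ times, and Lemma 9 give the conditional bound
$$\mathbb E\bigl[\mathbf 1_{B\subseteq\Gamma(H)}\,|I_C|\bigr]=O\bigl((y+17^{|B|})\,e^b/n\bigr).$$
Lemmas 3 and 10 now yield
$$\Pr(\mathcal F_b)\le O(e^b/n)\sum_{y\ge2(b-\alpha)/\alpha}n\,e^{-(1-3\varepsilon)\alpha y}=O(e^{-(1-6\varepsilon)b}).$$
The sum over $b\ge a$ is $O(e^{-(1-7\varepsilon)\ell})$. Finally, $G$ is almost surely generic, and it fails to be good with probability at most $n^{-2}\le e^{-\ell}$. □

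**Proof of Theorem 2:** Algorithm 1 succeeds when rank $k$ is simple. By Lemma 11, it fails with probability $O((k/n)^{1-7\varepsilon})$. Since $\varepsilon$ can be taken arbitrarily small, the theorem follows. □

### 6.2 Lower bound

**Proof of Theorem 3:** Let $G$ have $n-1$ vertices, and put
$$a'=(1+4\varepsilon)\ell,\qquad \eta=e^{(1-5\varepsilon)\ell}/n\le1.$$
We claim that, with probability at least $1/2$, the instance $G$ is good and $|S_\mu(G)|=k-1$ for all $\mu$ in some interval of length $\eta$ contained in $[a,a'+1]$.

By Lemma 5(a), only clusters with $\alpha y(C)\ge a'-\alpha$ contribute to $S_{a'}$, and each contributes at most $y(C)$ edges. Lemma 3 and Markov's inequality give
$$\Pr(G\text{ good},\ \lambda_k>a')=O\bigl((n/k)\,e^{-(1-3\varepsilon)a'}\bigr).$$
This tends to 0 as $\ell$ grows, because $(1-3\varepsilon)(1+4\varepsilon)>1$. Together with Lemma 11, this proves the claim for $k=1$.

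For $k\ge2$, it remains to bound the probability of the event $\mathcal F$ that $G$ is good, $\lambda_k>a$, rank $k$ is simple, and $\lambda_{k-1}-\lambda_k\le\eta$. For a cluster $C$, let $\rho_C$ be the maximum of $2\alpha$ and the $(k-1)$th vitality when $E_C$ is protected.

For $\mu\ge2\alpha$, the smallest maximizer of the protected instance is regular, by Lemmas 1(c) and 4. On regular sets avoiding $E_C$, the weights above $\alpha$ in $E_C$ enter (4) only through the constant $h_C(\emptyset)$. So $\rho_C$ is unchanged when one of these weights moves within a window.

On $\mathcal F$, let $C$ be the cluster with $A\subseteq E_C$. Then $S^-$ has $k-1$ edges and avoids $E_C$, so $\lambda_{k-1}=\rho_C$ by Lemma 1(c). Also $\alpha y(C)\ge a-\alpha$ by Lemma 5(a). Apply Lemma 10 with $I_C=[\rho_C-\eta,\rho_C]$ for clusters satisfying this inequality, and with the empty interval for the others. By Lemma 3,
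$$\Pr(\mathcal F)=O\bigl(\eta\,n\,e^{-(1-3\varepsilon)a}\bigr)=O(e^{-\varepsilon\ell}).$$
This proves the claim.

Now add an $n$th vertex $v$, and apply Lemma 6 with $r=2$ to the interval given by the claim. With probability $\Omega(\eta e^{-2a'})$, we have $\lambda_k=\lambda_{k+1}$ in $G+v$, and exactly two edges have this vitality, both incident to $v$. These events are disjoint for distinct vertices $v$. By symmetry, Algorithm 1 fails with probability
$$\Omega(n\eta e^{-2a'})=\Omega\bigl((k/n)^{1+13\varepsilon}\bigr).$$
Since $\varepsilon$ can be taken arbitrarily small, the theorem follows. □

## 7 Conclusions

On complete graphs with independent continuous uniform weights, $k$ MOST VITAL EDGES MST can be solved and certified in polynomial time, with probability tending to one, for every prescribed $k=o(n)$. No enumeration or branching is needed. As $k/n$ tends to 0, the parametric algorithm fails with probability $(k/n)^{1+o(1)}$.

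Two questions remain open. First, when $k=cn$ for a small constant $c$, Theorem 3 shows that the relaxation alone fails with probability bounded away from zero. Using it within an implicit enumeration scheme such as that of [3] might give a probability of success tending to one. Second, our proofs use the continuity of the weights. They do not cover integer weights from a fixed range, for which ties are frequent.
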